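# Minimax Estimation of Elliptical Means and the Bivariate Marginal

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X$ be a $p$-variate observation, $p\ge3$, whose density is elliptically contoured about an unknown mean, is otherwise known, and has finite second moments. The loss is an arbitrary positive definite quadratic form. For normal mixtures, Chou and Strawderman built minimax estimators from homogeneous solutions of Stein's differential inequality with unimodal squared length. We extend their theorem to all the densities above. The permissible shrinkage is governed by a number $\kappa\ge0$ computed from the bivariate marginal. The theorem holds with the bound $c\kappa$, where $c>0$ is an absolute constant, and fails with every bound above $\kappa$. The bound $\kappa$ itself is valid for log-convex density generators, which include the normal mixtures, and for every density when $p\le4$ and the shrinkage multiplier is concave. For constant multipliers it is valid for every density if and only if $p\le5$. As an application, we find for every density and dimension the exact range of constants for which Berger's estimator is minimax for all quadratic losses.

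*Key words and phrases:* minimax estimator, elliptically contoured distribution, quadratic loss, Busemann–Petty problem.

## 1. INTRODUCTION

Let $X$ be a random vector in $\mathbb R^p$, $p\ge3$, with Lebesgue density
$$|\Sigma|^{-1/2}f\big((x-\theta)'\Sigma^{-1}(x-\theta)\big),\tag{1.1}$$
where the function $f$ and the positive definite matrix $\Sigma$ are known. Put $Y=\Sigma^{-1/2}(X-\theta)$, and assume throughout that $E\|Y\|^2<\infty$. We estimate $\theta$ with the loss
$$L(\theta,\delta)=(\delta-\theta)'Q(\delta-\theta),\qquad Q=B'B\ \text{positive definite}.\tag{1.2}$$
The estimator $X$ is minimax and has constant risk. Another estimator is therefore minimax exactly when its risk never exceeds that of $X$. We write $Z=(B')^{-1}\Sigma^{-1}X$ and $F(t)=\frac12\int_t^\infty f(u)\,du$.

Suppose first that $Y$ is a normal mixture, that is, $N(0,\sigma^2I)$ given a random $\sigma$. Building on Strawderman [16], Berger [2] and Stein [15], Chou and Strawderman [7] proved that
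$$X+B^{-1}r_0\big(\|g_0(Z)\|^{-2}\big)\,g_0(Z)\tag{1.3}$$
is minimax when $0\le r_0\le1/E\sigma^{-2}$ and the following conditions hold.

* The field $g_0$ is homogeneous of degree $-1$, $\|g_0\|^2+2\nabla\cdot g_0\le0$, and $\|g_0\|^2$ is even and unimodal.
* The multiplier $r_0$ is nondecreasing, $r_0(t)/t$ is nonincreasing, and $\nabla[r_0(\|g_0\|^{-2})]\cdot g_0\le0$.

The evenness and the monotonicity of $r_0$ are not listed in their statement, but are used in their proof.

Outside the normal mixtures, the known results are of three kinds; see [6] and [9, Chapter 5]. Berger's method [2] handles every solution of Stein's inequality, but only with the bound $\inf F/f$, which is smaller than $1/E\sigma^{-2}$ for nondegenerate mixtures. Brandwein and Strawderman [5] allow every spherical law under squared error, with the bound $1/(pE\|Y\|^{-2})$. They need a superharmonic function between $\|g\|^2$ and $-2\nabla\cdot g$, together with a monotonicity condition. Finally, there are better bounds for estimators of Baranchik's form. Bock [3] reached the normal mixture bound when $p\ge4$ and $F/f$ is nondecreasing, and Fourdrinier and Strawderman [8] interpolated between the classical bounds. None of these results determines how far the estimators (1.3) may shrink under a given density.

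We show that the answer lies in the distribution of two coordinates of $Y$. Let
$$f_2(t)=\int_{\mathbb R^{p-2}}f(t+\|u\|^2)\,du,\qquad F_2(t)=\int_{\mathbb R^{p-2}}F(t+\|u\|^2)\,du=\tfrac12\int_t^\infty f_2(u)\,du,$$
and define
$$\kappa=\max\{a\ge0:\ af_2\le F_2\ \text{a.e.}\}.\tag{1.4}$$
Thus $\kappa$ is Berger's bound computed for the bivariate marginal. It is never smaller than $\inf F/f$, and for normal mixtures it equals $1/E\sigma^{-2}$.

In Section 2 we prove that (1.3) is minimax under every density (1.1) when $0\le r_0\le c\kappa$, where $c>0$ is an absolute constant. No bound above $\kappa$ is valid for any density. We obtain $c=1$ in five situations, the first of which contains the theorem of [7], and we show that $c=1$ is not always possible when $p\ge6$. Superharmonicity is not assumed, and homogeneity of the field is replaced by a weaker condition. A principal tool is the recent solution of the Busemann–Petty problem for three-dimensional sections by Lin, Liu and Xiong [13]. Section 3 treats particular estimators.

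## 2. A CONDITION FOR MINIMAXITY AND ITS SHARPNESS

We begin with two consequences of (1.4). By rotation invariance, for every $2\times p$ matrix $A$ and every Borel function $k\ge0$,
$$\kappa\int k(Ay)f(\|y\|^2)\,dy\le\int k(Ay)F(\|y\|^2)\,dy.\tag{2.1}$$
Next, polar coordinates give
$$f_2(t)=c_p\int_{\sqrt t}^\infty f(s^2)\,s^{p-3}(1-t/s^2)^{(p-4)/2}\,ds,\tag{2.2}$$
and the same formula holds for $F_2$ and $F$. By Fatou's lemma $f_2$ is lower semicontinuous, while $F_2$ is continuous. Hence $\kappa f_2(t)\le F_2(t)$ for every $t\ge0$. At $t=0$ this reads
$$\kappa\le\kappa_0:=\frac{\int_0^\infty F(s^2)s^{p-3}ds}{\int_0^\infty f(s^2)s^{p-3}ds}=\frac1{(p-2)E\|Y\|^{-2}}.\tag{2.3}$$

Let $N$ be a nonzero seminorm on $\mathbb R^p$. Let $r\ge0$ be nondecreasing on $(0,\infty)$, with $r(t)/t$ nonincreasing. Set
$$h(z)=r\big(N^2(z)\big)/N^2(z).\tag{2.4}$$
This function is even and unimodal, meaning that its upper level sets are convex. As in [5], we consider weakly differentiable fields $g:\mathbb R^p\to\mathbb R^p$ with
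$$\|g\|^2\le h\le-2\nabla\cdot g\quad\text{a.e.},\tag{2.5}$$
and the estimators
$$\delta_a(X)=X+aB^{-1}g(Z),\qquad a\ge0.$$

Every estimator (1.3) with $g_0\not\equiv0$ and $0\le r_0\le a$, $a>0$, has this form. Indeed, $N=1/\|g_0\|$ is the gauge of the symmetric convex set $\{\|g_0\|\ge1\}$, and so is a seminorm. With $r=r_0/a$ and $g=r(N^2)g_0$ we have $\|g\|^2=r^2/N^2\le h$ and $-2\nabla\cdot g\ge-2r\nabla\cdot g_0\ge h$.

Put $T=(B')^{-1}\Sigma^{-1/2}$ and $\eta=\Sigma^{-1/2}\theta$, so that $Z=T(\eta+Y)$. The function $h\circ T$ is again of the form (2.4). For $k\ge0$ write
$$I_f(k)=\int k(\eta+y)f(\|y\|^2)\,dy,\qquad I_F(k)=\int k(\eta+y)F(\|y\|^2)\,dy,$$
and let $\mathcal M_sk$ be the mean of $k$ over the sphere with centre $\eta$ and radius $s$.

We use Anderson's inequality [1] in the following form: if $k\ge0$ is even and unimodal, then $\int_{\|y\|\le s}k(t\eta+y)\,dy$ is nonincreasing in $t\ge0$. Our first lemma is Berger's risk identity [2], with the necessary integrability checked.

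**LEMMA 1.** *Assume (2.4) and (2.5), and put $k=h\circ T$. Then $I_F(k)<\infty$, and for $a>0$,*
$$R(\theta,\delta_a)-R(\theta,X)\le a\{aI_f(k)-I_F(k)\}.$$
*Equality holds if both inequalities in (2.5) are equalities.*

*Proof.* By (2.5), $k$ is locally integrable. Along each ray $k(sy)$ is nonincreasing in $s$ and $s^2k(sy)$ is nondecreasing. Together with Anderson's inequality, this gives
$$\int_{\|y\|\le s}k(\eta+y)\,dy\le\max(s^{p-2},s^p)\int_{\|y\|\le1}k(y)\,dy.$$
Since $F(\|y\|^2)=\int_{\|y\|}^\infty sf(s^2)\,ds$ and $E\|Y\|^2<\infty$, it follows that $I_F(k)<\infty$.

If $I_f(k)=\infty$, the inequality is trivial, and in the case of equality in (2.5) the risk is infinite. So let $I_f(k)<\infty$, and put $G(y)=T^{-1}g(T(\eta+y))$. Since $B(X-\theta)=(T')^{-1}Y$, the risk difference is
$$a^2E\|g(Z)\|^2+2aE\,Y'G(Y),$$
and both terms are finite. Apply the divergence theorem on almost every ball about the origin, and integrate over the radius. This gives $E\,Y'G(Y)=\int F(\|y\|^2)\nabla\cdot G(y)\,dy$. Now use $\nabla\cdot G(y)=(\nabla\cdot g)(T(\eta+y))$ and (2.5). ∎

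The next lemma transfers a comparison of bivariate marginals to negative moments of norms. Formula (2.6) in its proof is the analytic form, in $\mathbb R^5$, of the theorem of Lin, Liu and Xiong [13]. We derive it for the reader's convenience and claim no novelty for it. The passage from such formulas to comparisons of measures goes back to Lutwak [14] and Zvavitch [18].

We need two facts about the Funk transform, which averages a function over great subspheres. It is a bijection of the smooth even functions on a sphere, and it is injective on even measures [10, Appendix C]. Also, the reciprocal of any norm on $\mathbb R^4$ is, on $S^3$, the Funk transform of a nonnegative even measure (Zhang [17]).

**LEMMA 2.** *Let $\alpha$ and $\beta$ be finite measures on $\mathbb R^n$ such that*
$$\alpha\{x:\|Ax\|\le1\}\le\beta\{x:\|Ax\|\le1\}$$
*for every $2\times n$ matrix $A$. Let $N$ be a seminorm. If $n\le5$, or if $N^2$ is a quadratic form, then $\int N^{-2}d\alpha\le\int N^{-2}d\beta$.*

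*Proof.* By appending zero coordinates, we may take $n=5$ in the first case and $n\ge4$ in the second. A seminorm is a pointwise limit of larger norms that are smooth off the origin, and these can be chosen quadratic in the second case. By Fatou's lemma it suffices to treat such norms. In the second case a linear change of variables then makes $N=\|\cdot\|$.

We claim that there is a continuous function $\omega\ge0$ of two-dimensional subspaces $L$ such that
$$N(x)^{-2}=\|x\|^{-2}\operatorname*{ave}_{L\subset x^\perp}\omega(L).\tag{2.6}$$
In the second case take $\omega=1$.

In the first case, write $1/N$ on $S^4$ as the Funk transform of a smooth even function $\phi$. For a unit vector $x$ we then have $N(x)^{-2}=E\phi(\xi)\phi(\zeta)$, where $\xi$ and $\zeta$ are independent and uniform on $S^4\cap x^\perp$. Their span $L$ is uniformly distributed in $x^\perp$. Given $L$, their density relative to two independent uniform points of the unit circle of $L$ is $2\sin^2\angle(\xi,\zeta)$. The sine is the determinant of the pair in $L$. Expanding its square gives (2.6) with
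$$\omega(L)=4\det M_L,\qquad M_L=\operatorname*{ave}_{\xi\in S^4\cap L}\phi(\xi)\,\xi\xi',$$
where $M_L$ is regarded as an operator on $L$.

To see that $M_L$ is nonnegative definite, let $v,w$ be any orthonormal basis of $L$. For unit vectors $u\in w^\perp$ put
$$\phi_w(u)=\frac2\pi\int_0^\pi\phi(u\sin t+w\cos t)\sin^2t\,dt.$$
This function is continuous and even. Its Funk transform in the four-dimensional space $w^\perp$ is the restriction of $1/N$. By Zhang's theorem and injectivity, $\phi_w\ge0$. Since $\phi_w(v)=2v'M_Lv$, the claim follows.

Now let $P_L$ be the orthogonal projection on $L$, let $dL$ be the uniform probability on the two-dimensional subspaces, and define
$$k_\varepsilon(x)=\frac{2}{(n-2)\varepsilon^2}\int\omega(L)\,1\{\|P_Lx\|\le\varepsilon\}\,dL.$$
By hypothesis, $\int k_\varepsilon\,d\alpha\le\int k_\varepsilon\,d\beta$. The variable $\|P_Lx\|^2/\|x\|^2$ has the beta distribution with parameters $1$ and $(n-2)/2$. Hence $k_\varepsilon(x)\le\|x\|^{-2}\max\omega$, which is at most a constant multiple of $N(x)^{-2}$.

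Given $\|P_Lx\|\le\varepsilon$, the law of $L$ is invariant under the rotations fixing $x$. It therefore tends, as $\varepsilon\to0$, to the uniform law on $\{L\subset x^\perp\}$. So $k_\varepsilon\to N^{-2}$ pointwise by (2.6). We may assume $\int N^{-2}d\beta<\infty$. Fatou's lemma for $\alpha$ and dominated convergence for $\beta$ finish the proof. ∎

If $r$ is concave, then $r(t)=r(0+)+r'(\infty)t+\int_0^\infty\min(t,u)\,(-dr'(u))$. In that case the function (2.4) is a nonnegative constant plus a positive mixture of the functions
$$\max(N(z),d)^{-2},\qquad d\ge0.\tag{2.7}$$
Part (ii) of the next lemma uses this to obtain a version of Anderson's inequality for spheres.

**LEMMA 3.** *Let $k$ have the form (2.4).*

(i) *The function $s^{2-p}\int_{\|y\|\le s}k(\eta+y)\,dy$ is nondecreasing in $s>0$.*

(ii) *If $p\ge4$ and $r$ is concave, then $s^2\mathcal M_sk$ is nondecreasing in $s>0$.*

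*Proof.* The function in (i) equals $\int_{\|y\|\le1}k_s(\eta/s+y)\,dy$, where $k_s(x)=s^2k(sx)$. Now $k_s$ is even, unimodal and nondecreasing in $s$, so Anderson's inequality gives (i).

For (ii) it suffices to consider (2.7). Let $U$ be uniform on the unit sphere, and define the seminorm $\tilde N(t,u)=\max(N(t\eta+u),d|t|)$ on $\mathbb R^{1+p}$. Then $s^2\mathcal M_sk=E\tilde N(1/s,U)^{-2}$. We must show that $E\tilde N(t,U)^{-2}$ is nonincreasing in $t>0$.

We can generate $U$ by choosing a uniformly random four-dimensional subspace and then a uniform unit vector in it. So we may suppose that $U$ is uniform on $S^3$. Any two orthonormal coordinates of such a $U$ are uniform on the unit disc. For a $2\times5$ matrix $A$, the probability $P\{\|A(t,U)\|\le1\}$ is therefore proportional to the area of the section at height $t$ of a set
$$\{(t,w)\in\mathbb R\times\mathbb R^2:\ \|w\|\le1,\ \|tv+A_1w\|\le1\},$$
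for some vector $v$ and $2\times2$ matrix $A_1$. This set is convex and symmetric. By Brunn's theorem the area is nonincreasing in $t\ge0$. Apply Lemma 2, with $n=5$, to the laws of $(t_2,U)$ and $(t_1,U)$, where $t_2>t_1>0$. ∎

In higher dimensions we shall replace the squared norm by a quadratic polynomial. A uniform comparison of a norm with a Euclidean one can cost a power of $p$, but a comparison of spherical means costs only an absolute factor. The proof uses the following theorem of Latała and Oleszkiewicz [12]. If $W$ is standard normal and $K$ is a symmetric convex body with inradius $\varrho$ and $P(W\in K)\le\frac12$, then
$$P(W\in tK)\le(2t)^{\varrho^2/4}P(W\in K),\qquad0\le t\le1.\tag{2.8}$$
Its use for negative moments follows Klartag and Vershynin [11]. In the lemma and its proof, $C$ denotes absolute constants.

**LEMMA 4.** *Let $p\ge5$, let $N$ be a norm, and fix $d\ge0$ and $\eta$. There is a sum $q$ of squares of affine functions such that, for all $s>0$,*
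$$C^{-1}\mathcal M_s(1/q)\le\mathcal M_s\big(1/(d^2+N^2)\big)\le C\,\mathcal M_s(1/q).$$

*Proof.* As in the Dvoretzky–Rogers construction, choose $e_1,e_2,e_3$ in turn, with $e_i$ maximizing $N$ among the unit vectors orthogonal to the earlier ones. Put $b_i=N(e_i)$ and $b=b_3$.

On the orthogonal complement of $e_1,\dots,e_{i-1}$ we have $N\le b_i\|\cdot\|$, with equality at $e_i$. So the supporting functional of $N$ at $e_i$ on that subspace is $b_ie_i'$. For $z$ in the subspace it follows that $b_i|e_i'z|\le N(z)$ and $N(z-(e_i'z)e_i)\le2N(z)$.

Write $z=(x,w)$, where $x\in\mathbb R^3$ lists the coordinates along the $e_i$ and $w$ lies in their orthogonal complement, of dimension $m=p-3$. With $q_0(x)=\sum b_i^2x_i^2$ we obtain
$$\tfrac14N(z)^2\le q_0(x)+N(w)^2\le85N(z)^2,\qquad q_0(x)\ge b^2\|x\|^2,\qquad N(w)\le b\|w\|.$$
We may thus replace $1/(d^2+N^2)$ by $h_0=1/(q_0(x)+d^2+N(w)^2)$.

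Write $\eta=(\eta_1,\eta_2)$. A uniform point of the sphere with centre $\eta$ and radius $s$ is $(x,\eta_2+\rho\xi)$, where $\rho^2=s^2-\|x-\eta_1\|^2$. Here $x$ has density proportional to $\rho^{m-2}$ on a ball, and $\xi$ is independent of $x$ and uniform on $S^{m-1}$. Put
$$\gamma^2=EN(\xi)^2,\qquad d_0^2=d^2+N(\eta_2)^2,\qquad q=q_0(x)+d_0^2+\gamma^2\|w-\eta_2\|^2.$$
On the sphere, $q=q_0(x)+d_0^2+\gamma^2\rho^2$ depends only on $x$.

The triangle inequality gives $E(1/h_0\mid x)\le2q$. By Jensen's inequality $E(h_0\mid x)\ge1/(2q)$, which is the lower bound.

For the upper bound, $N(\eta_2)^2\le2N(w)^2+2\rho^2N(\xi)^2$ gives
$$h_0\le(2+J)/q,\qquad J=\rho^2\big(2N(\xi)^2+\gamma^2\big)h_0.$$
It remains to prove that $E(J/q)\le CE(1/q)$.

*Case 1: $m\gamma^2\le100b^2$.* We use $E(J\mid x)\le3\gamma^2\rho^2/q_0(x)$. Introduce polar coordinates $x=tu$, with $t\in\mathbb R$ and $u$ in a unit hemisphere, so that $dx=t^2\,dt\,du$. Fix $u$, and put $\alpha=q_0(u)\ge b^2$. On the chord that this line cuts from the ball, $\rho^2=l^2-(t-t_0)^2$ for some $l$ and $t_0$.

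Give $t$ the density proportional to $\rho^{m-2}$ on the chord. It suffices to show that, under this law,
$$E\Big(\frac{\gamma^2\rho^2}{q}\Big)\le C\,E\Big(\frac{\alpha t^2}{q}\Big).\tag{2.9}$$
The left side is at most $\lambda=\gamma^2l^2/(d_0^2+\gamma^2l^2)$.

The variable $(t-t_0)/l$ is distributed as a coordinate of a uniform point of $S^m$, whose density is at most $\sqrt m$. So $|t|\ge l/(4\sqrt m)$ with probability at least $\frac12$. On that event $\alpha t^2\ge\gamma^2l^2/1600$, and therefore
$$\frac{\alpha t^2}{q}\ge\frac{\alpha t^2}{\alpha t^2+d_0^2+\gamma^2l^2}\ge\frac\lambda{1601}.$$
This proves (2.9).

*Case 2: $m\gamma^2>100b^2$.* Then $m>100$, because $\gamma\le b$. Let $W$ be standard normal in $\mathbb R^m$, so that $EN(W)^2=m\gamma^2$. The Gaussian Poincaré inequality gives $\operatorname{Var}N(W)\le b^2$ and $\operatorname{Var}N(W)^2\le4b^2m\gamma^2$. Thus $EN(W)^4\le2m^2\gamma^4$, and the median $\mu$ of $N(W)$ satisfies
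$$\mu\ge\sqrt m\,\gamma-2b\ge0.8\sqrt m\,\gamma\ge8b.$$
The body $\{N\le\mu\}$ has inradius at least $8$. By (2.8), $P\{N(W)\le t\mu\}\le(2t)^{16}$ for $t\le\frac12$. Hence $EN(W)^{-10}\le C(m\gamma^2)^{-5}$.

The length and direction of $W$ are independent, and $E\|W\|^4\ge m^2$ and $E\|W\|^{-10}\ge m^{-5}$. Consequently
$$EN(\xi)^4\le2\gamma^4,\qquad EN(\xi)^{-10}\le C\gamma^{-10}.$$

Let $\tilde\xi$ be an independent copy of $\xi$. The vector $\xi-\tilde\xi$ is rotation invariant, and $\|\xi-\tilde\xi\|^2/4$ is beta distributed with both parameters $(m-1)/2$. In particular $E\|\xi-\tilde\xi\|^{-10}\le C$. For every vector $v$, Markov's inequality gives
$$P\{N(v+\xi)\le t\}^2\le P\{N(\xi-\tilde\xi)\le2t\}\le C(t/\gamma)^{10}.$$
It follows that $EN(v+\xi)^{-4}\le C\gamma^{-4}$. Finally, $J\le(2N(\xi)^2+\gamma^2)/N(\eta_2/\rho+\xi)^2$, so the Cauchy–Schwarz inequality yields $E(J\mid x)\le C$. ∎

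We can now prove the main result.

**THEOREM 1.** *There is an absolute constant $c>0$ with the following property. Let $X$ have the density (1.1), with $p\ge3$ and $E\|Y\|^2<\infty$. Let $g$ be weakly differentiable and satisfy (2.5) for some $h$ of the form (2.4). Then $X+aB^{-1}g(Z)$ is minimax under the loss (1.2) whenever $0\le a\le c\kappa$.*

*It is minimax throughout the range $0\le a\le\kappa$ in each of the following cases:*

(a) *$f$ is positive and log-convex on $(0,\infty)$;*

(b) *$r$ is concave, $F$ is positive, and $f/F$ is nonincreasing;*

(c) *$r$ is concave and $p\le4$;*

(d) *$r$ is constant and $p=5$;*

(e) *$h(z)=1/(d^2+z'Dz)$, with $d\ge0$ and $D$ nonnegative definite.*

*In case* (a), *and in case* (b) *with $p\ge4$, one has $\kappa=1/\{(p-2)E\|Y\|^{-2}\}$.*

*Proof.* We may suppose that $\kappa>0$. Put $k=h\circ T$, and from now on let $N$ denote the seminorm belonging to $k$. By Lemma 1 it is enough to show that
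$$\kappa I_f(k)\le I_F(k)\tag{2.10}$$
in cases (a)–(e), and that $c\kappa I_f(k)\le I_F(k)$ in general. For constant functions, (2.10) is contained in (2.1).

*Cases* (c), (d), (e). Let $\alpha$ and $\beta$ be the images of $\kappa f(\|y\|^2)dy$ and $F(\|y\|^2)dy$ under the map $y\mapsto(1,\eta+y)\in\mathbb R^{1+p}$. By (2.1) they satisfy the hypothesis of Lemma 2.

If $p\le4$, apply that lemma to the seminorm $(t,x)\mapsto\max(N(x),d|t|)$. This gives (2.10) for the functions (2.7), and mixing gives (c).

In any dimension, a sum $q$ of squares of affine functions is the restriction of a nonnegative quadratic form to the hyperplane $t=1$. Lemma 2 therefore gives
$$\kappa I_f(1/q)\le I_F(1/q),\tag{2.11}$$
which contains (e). For (d), apply Lemma 2 in $\mathbb R^5$ to the images under $y\mapsto\eta+y$.

*Cases* (a), (b). We use Chebyshev's covariance inequality in the following form. Suppose that $w_1>0$, $w_2\ge0$, $w_2/w_1$ is nonincreasing on $(0,\infty)$, and $\int w_2\le\int w_1<\infty$. Then $\int w_2u\le\int w_1u$ for every nondecreasing $u\ge0$.

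In case (b) we may take $p\ge4$, by (c). Choose
$$w_1(s)=s^{p-3}F(s^2),\qquad w_2(s)=\kappa s^{p-3}f(s^2),\qquad u(s)=s^2\mathcal M_sk.$$
The hypotheses hold by (2.3) and Lemma 3(ii), and the conclusion is (2.10).

In case (a), $f$ is locally absolutely continuous and decreases to zero. Let $u$ be the function in Lemma 3(i). Writing $f(\|y\|^2)$ and $F(\|y\|^2)$ as mixtures of indicators of balls, we get
$$I_F(k)=\int_0^\infty s^{p-1}f(s^2)u(s)\,ds,\qquad I_f(k)=-2\int_0^\infty s^{p-1}f'(s^2)u(s)\,ds.$$
Choose $w_1=s^{p-1}f(s^2)$ and $w_2=-2\kappa s^{p-1}f'(s^2)$. The ratio $w_2/w_1$ is nonincreasing by log-convexity. By Tonelli's theorem and (2.3), $\int w_2/\int w_1=\kappa/\kappa_0\le1$. Again (2.10) follows.

*The general case.* The function $\bar r(t)=\inf_{u>0}r(u)(1+t/u)$ is concave and nondecreasing, and $r\le\bar r\le2r$. At the cost of a factor $2$ we may thus suppose that $r$ is concave. Case (c) then settles $p\le4$.

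For $p\ge5$ it suffices to consider (2.7), or, at the cost of another factor $2$, the function $k=1/(d^2+N^2)$. By Fatou's lemma we may suppose that $N$ is a norm. Both $I_f$ and $I_F$ are positive mixtures of the means $\mathcal M_s$. Lemma 4 and (2.11) therefore give
$$\kappa I_f(k)\le C\kappa I_f(1/q)\le CI_F(1/q)\le C^2I_F(k).$$

*The value of $\kappa$.* If $\kappa_0=0$, use (2.3). Suppose that $\kappa_0>0$. In case (a), $f_2$ is a mixture of log-convex functions and so is log-convex. Hence
$$F_2(t)/f_2(t)=\tfrac12\int_0^\infty f_2(t+u)/f_2(t)\,du$$
is nondecreasing, and $\kappa=\kappa_0$. In case (b) with $p\ge4$, repeat the covariance argument with $\kappa_0$ in place of $\kappa$ and with $u(s)=(1-t/s^2)^{(p-4)/2}1\{s^2>t\}$. By (2.2) this gives $\kappa_0f_2\le F_2$. ∎

*Remark 1.* For a normal mixture, $f$ is log-convex and $(p-2)E\|Y\|^{-2}=E\sigma^{-2}$. Case (a) therefore contains the theorem of Chou and Strawderman, with the same constant. Case (b) carries Bock's bound from Baranchik estimators with concave $r$ to the fields (2.5) and to every $Q$. We have not computed $c$. We also do not treat the variant with coordinatewise unimodality, mentioned in [7, Remark 1] for the limited translation rules.

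*Remark 2.* When $p=3$ and $r$ is constant, unimodality can be dropped, even for normal mixtures. Suppose that (2.5) holds with any even $h$ that is homogeneous of degree $-2$. With $k=h\circ T$, polar coordinates give
$$I_f(k)=\tfrac12\int_{S^2}k(u)\,f_2\big(\|\eta\|^2-(u'\eta)^2\big)\,du,$$
and likewise for $F$. Thus $\kappa I_f(k)\le I_F(k)<\infty$, and the risk computation of Lemma 1 shows that $\delta_a$ is minimax for $0\le a\le\kappa$.

We turn to sharpness. The next lemma explains why two dimensions are the relevant number.

**LEMMA 5.** *Let $S$ be a nonsingular matrix, and write $Sx=(v,u)$ with $v\in\mathbb R^2$ and $u\in\mathbb R^{p-2}$. Put $k_\varepsilon(x)=1/(\|v\|^2+\varepsilon^2\|u\|^2)$. If $aI_f(k_\varepsilon)\le I_F(k_\varepsilon)$ for all $\eta$ and all $0<\varepsilon<\frac12$, then $a\le\kappa$.*

*Proof.* Let $\chi\ge0$ be continuous with compact support in $\mathbb R^2$. Take $\eta=S^{-1}(-\zeta,0)$, and integrate the assumed inequality against $\chi(\zeta)\,d\zeta$. Writing $Sy=(v,u)$, we obtain $a\int K_\varepsilon f(\|y\|^2)dy\le\int K_\varepsilon F(\|y\|^2)dy$, where
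$$K_\varepsilon(y)=\frac1{2\pi\log(1/\varepsilon)}\int\frac{\chi(\zeta)\,d\zeta}{\|v-\zeta\|^2+\varepsilon^2\|u\|^2}.$$
We have $\int_{\|\zeta\|\le1}(\|\zeta\|^2+t^2)^{-1}d\zeta=\pi\log(1+t^{-2})$. It follows that $K_\varepsilon(y)\to\chi(v)$ when $u\ne0$, and that $K_\varepsilon\le C_\chi(1+\|u\|^{-1/2})$.

This bound is integrable against $F(\|y\|^2)$, since $E\|Y\|^2<\infty$ and $\|u\|^{-1/2}$ is integrable on the unit sphere. Fatou's lemma and dominated convergence give
$$a\int\chi(v)f(\|y\|^2)\,dy\le\int\chi(v)F(\|y\|^2)\,dy.$$
Here $\chi$ is arbitrary, and $v$ is a nonsingular linear function of two orthonormal coordinates of $y$. Hence $af_2\le F_2$ a.e. ∎

Call a weakly differentiable field $g$ *extremal* if it is odd and homogeneous of degree $-1$, and $\|g\|^2=-2\nabla\cdot g=N^{-2}$ for some norm $N$. Such a field meets all the conditions placed on $g_0$ in (1.3).

**THEOREM 2.** (i) *Let $p\ge3$, and let $f$, $\Sigma$ and $Q$ be arbitrary, with $E\|Y\|^2<\infty$. For every $a>\kappa$ there is an extremal field, with $N^2$ quadratic, for which $\delta_a$ is not minimax.*

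(ii) *Let $p\ge6$ and $\Sigma=Q=I$. There are a smooth positive $f$ with $E\|Y\|^2<\infty$, an extremal field, and a number $0<a<\kappa$ for which $\delta_a$ is not minimax.*

*Proof.* We first construct extremal fields. Let $N\ge\|\cdot\|$ be a norm invariant under rotations of $(z_1,z_2)$. Put $\Omega z=(-z_2,z_1,0,\dots,0)'$ and
$$g(z)=-\frac{z}{2(p-2)N^2}+\Big(\frac1{N^2}-\frac{\|z\|^2}{4(p-2)^2N^4}\Big)^{1/2}\frac{\Omega z}{\|\Omega z\|}.$$
The radicand is at least $\frac34N^{-2}$. So $g$ is locally Lipschitz off the subspace $\{\Omega z=0\}$, which has codimension two. Its derivatives are $O(\|z\|^{-1}\|\Omega z\|^{-1})$, a locally integrable bound. Thus $g$ is weakly differentiable.

The two terms of $g$ are orthogonal, so $\|g\|^2=N^{-2}$. The second term has zero divergence by rotation invariance, and $\nabla\cdot(z/N^2)=(p-2)/N^2$. Hence $g$ is extremal.

For (i), take $N(z)^2=\varepsilon^{-2}(z_1^2+z_2^2)+\sum_{i>2}z_i^2$. Lemma 5 with $S=T$ provides $\varepsilon$ and $\eta$ with $aI_f(N^{-2}\circ T)>I_F(N^{-2}\circ T)$. Now use the equality in Lemma 1.

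For (ii) we use a cylinder, in the spirit of the bodies of revolution of Bourgain and Zhang [4]. Let
$$N(z)=\sqrt2\max\big(\|(z_1,\dots,z_{p-1})\|,\,|z_p|\big),\qquad\psi(s)=EN(se_p+W)^{-2},$$
where $W$ is standard normal and $e_p$ is the last coordinate vector. We claim that $\Psi(t)=\psi(\sqrt t)$ is not completely monotone on $(0,\infty)$.

Let $\varphi_v$ be the $N(0,v)$ density. Then $\psi=\varphi_1*H$, where $H(x)=\frac12E\min(x^{-2},V^{-1})$ and $V\sim\chi^2_{p-1}$. The function $H$ is continuous and integrable. Since $p\ge6$,
$$0\le H(0)-H(x)\le E(V^{-1};V<x^2)=O(|x|^{p-3})=o(x^2).\tag{2.12}$$

Suppose that $\Psi$ were completely monotone. Bernstein's theorem and the integrability of $\psi$ would give $\psi=\int\varphi_v\,d\nu(v)$, with $\nu$ a finite nonzero measure on $(0,\infty)$. The Fourier transform of $H$ would then be $\int e^{(1-v)\omega^2/2}d\nu(v)$. This tends to zero as $\omega\to\infty$, so $\nu$ would be carried by $(1,\infty)$, and $H=\int\varphi_{v-1}\,d\nu(v)$. But then $\liminf_{x\to0}(H(0)-H(x))/x^2>0$, contrary to (2.12). The claim follows.

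Hence there are an integer $j$ and a number $s>0$ with $(-1)^j\Psi^{(j)}(2s^2)<0$. Let $\mathcal D$ denote $(-\partial/\partial\lambda)^j$ evaluated at $\lambda=2$, and put $w_\lambda(t)=\lambda^{p/2-1}e^{-\lambda t/2}$. Define
$$f(t)=c_0\Big\{e^{-t/2}+\varepsilon\,\mathcal D\Big(\frac{\lambda}{1-\lambda}w_\lambda(t)\Big)\Big\},$$
where $c_0$ is the normalizing constant. The perturbation is a polynomial times $e^{-t}$, so $f>0$ for small $\varepsilon>0$. Direct integration gives $F-f=c_0\varepsilon\,\mathcal Dw_\lambda$. Therefore
$$F_2(t)-f_2(t)=c_0\varepsilon(2\pi)^{(p-2)/2}(t/2)^je^{-t}\ge0,$$
and $\kappa\ge1$. On the other hand, at $\theta=se_p$,
$$I_F(N^{-2})-I_f(N^{-2})=c_0\varepsilon(2\pi)^{p/2}\,\mathcal D\,\Psi(\lambda s^2)<0.$$
By Lemma 1, $\delta_a$ is not minimax when $a<1$ is close enough to $1$. ∎

*Remark 3.* By Theorems 1 and 2, the largest bound on $r_0$ that makes every estimator (1.3) minimax lies between $c\kappa$ and $\kappa$. For constant $r_0$, it equals $\kappa$ for all densities if and only if $p\le5$. For normal mixtures, the bound $1/E\sigma^{-2}$ cannot be raised for any mixing law.

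A positive bound exists exactly when $\kappa>0$. This forces $F_2(t)\ge F_2(0)e^{-t/(2\kappa)}$, and so excludes, for example, densities of bounded support. For such densities further restrictions on the field, such as those of [5], are unavoidable.

## 3. APPLICATIONS

We begin with Berger's estimator for an arbitrary quadratic loss,
$$X-\frac{b}{X'\Sigma^{-1}Q^{-1}\Sigma^{-1}X}\,Q^{-1}\Sigma^{-1}X,\qquad b\ge0.\tag{3.1}$$

**COROLLARY 1.** *Let $X$ have the density (1.1), with $p\ge3$ and $E\|Y\|^2<\infty$. The estimator (3.1) is minimax under the loss (1.2) for every positive definite $Q$ if and only if $b\le2(p-2)\kappa$.*

*Proof.* The estimator is $\delta_a$ with $g(z)=-2(p-2)z/\|z\|^2$ and $a=b/\{2(p-2)\}$. Here (2.5) holds with equality for $h=4(p-2)^2/\|z\|^2$. Sufficiency is Theorem 1(e).

As $Q$ varies, $T'T=\Sigma^{-1/2}Q^{-1}\Sigma^{-1/2}$ runs over all positive definite matrices, including $\operatorname{diag}(1,1,\varepsilon^2,\dots,\varepsilon^2)$. Necessity follows from Lemma 1 and from Lemma 5 with $S=I$. ∎

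The same part of the theorem covers shrinkage toward a subspace.

**COROLLARY 2.** *Under the assumptions of Corollary 1, let $P$ be an orthogonal projection of rank $m\ge3$, and let $d\ge0$. Then*
$$X-\frac{b}{d^2+\|PZ\|^2}\,B^{-1}PZ$$
*is minimax for $0\le b\le2(m-2)\kappa$.*

*Proof.* The field $g(z)=-2(m-2)Pz/(d^2+\|Pz\|^2)$ satisfies (2.5) with $h=4(m-2)^2/(d^2+\|Pz\|^2)$. Apply Theorem 1(e). ∎

*Remark 4.* When $p\ge4$ and $P$ subtracts the average of the coordinates, Corollary 2 gives shrinkage toward the grand mean for every density with $\kappa>0$. For normal mixtures this kind of estimator is treated in [7, Corollary 3].

Finally, the amount of shrinkage may be controlled by an arbitrary norm.

**COROLLARY 3.** *Under the assumptions of Corollary 1, let $N\ge\|\cdot\|$ be a norm. Let $0\le r\le1$ be nondecreasing, with $r(t)/t$ nonincreasing. Then*
$$X-b\,\frac{r(N^2(Z))}{N^2(Z)}\,Q^{-1}\Sigma^{-1}X$$
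*is minimax for $0\le b\le2(p-2)c\kappa$. In cases* (a)–(d) *of Theorem 1 it is minimax for $0\le b\le2(p-2)\kappa$.*

*Proof.* Take $g(z)=-2(p-2)r(N^2)z/N^2$ and $h=4(p-2)^2r(N^2)/N^2$. Then $\|g\|^2\le h$. By Euler's identity, $-2\nabla\cdot g=h+8(p-2)r'(N^2)\ge h$ a.e. Theorem 1 applies. ∎

*Remark 5.* One may take $N(z)=\sum|z_i|$, although $N^{-2}$ is then not superharmonic in any dimension. As an example of a density, consider Huber's generator. It is proportional to $e^{-t/2}$ for $t\le\tau^2$ and to $e^{\tau^2/2-\tau\sqrt t}$ for $t>\tau^2$. It is log-convex, but it is not analytic and so is not a normal mixture. Theorem 1(a) gives the bound
$$\kappa=\frac1{(p-2)E\|Y\|^{-2}},$$
which is the best possible by Theorem 2(i) and is asymptotic to $p/\tau^2$ as $p\to\infty$. Berger's bound $\inf F/f$ equals $1+\tau^{-2}e^{-\tau^2/2}$ in every dimension.

## REFERENCES

[1] Anderson, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.* **6** 170–176.

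[2] Berger, J. (1975). Minimax estimation of location vectors for a wide class of densities. *Ann. Statist.* **3** 1318–1328.

[3] Bock, M. E. (1985). Minimax estimators that shift towards a hypersphere for location vectors of spherically symmetric distributions. *J. Multivariate Anal.* **17** 127–147.

[4] Bourgain, J., and Zhang, G. (1999). On a generalization of the Busemann–Petty problem. In *Convex Geometric Analysis*, MSRI Publ. **34** 65–76.

[5] Brandwein, A. C., and Strawderman, W. E. (1991). Generalizations of James–Stein estimators under spherical symmetry. *Ann. Statist.* **19** 1639–1650.

[6] Brandwein, A. C., and Strawderman, W. E. (2012). Stein estimation for spherically symmetric distributions: Recent developments. *Statist. Sci.* **27** 11–23.

[7] Chou, J.-P., and Strawderman, W. E. (1990). Minimax estimation of means of multivariate normal mixtures. *J. Multivariate Anal.* **35** 141–150.

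[8] Fourdrinier, D., and Strawderman, W. E. (2008). A unified and generalized set of shrinkage bounds on minimax Stein estimates. *J. Multivariate Anal.* **99** 2221–2233.

[9] Fourdrinier, D., Strawderman, W. E., and Wells, M. T. (2018). *Shrinkage Estimation*. Springer, Cham.

[10] Gardner, R. J. (2006). *Geometric Tomography*, 2nd ed. Cambridge Univ. Press.

[11] Klartag, B., and Vershynin, R. (2007). Small ball probability and Dvoretzky's theorem. *Israel J. Math.* **157** 193–207.

[12] Latała, R., and Oleszkiewicz, K. (2005). Small ball probability estimates in terms of width. *Studia Math.* **169** 305–314.

[13] Lin, C., Liu, Y.-D., and Xiong, G. (2026). An affirmative solution to the generalized Busemann–Petty problem with subspace dimensions 2 and 3. arXiv:2608.05621.

[14] Lutwak, E. (1988). Intersection bodies and dual mixed volumes. *Adv. Math.* **71** 232–261.

[15] Stein, C. (1981). Estimation of the mean of a multivariate normal distribution. *Ann. Statist.* **9** 1135–1151.

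[16] Strawderman, W. E. (1974). Minimax estimation of location parameters for certain spherically symmetric distributions. *J. Multivariate Anal.* **4** 255–264.

[17] Zhang, G. (1999). A positive solution to the Busemann–Petty problem in $\mathbb R^4$. *Ann. of Math.* **149** 535–543.

[18] Zvavitch, A. (2005). The Busemann–Petty problem for arbitrary measures. *Math. Ann.* **331** 867–887.
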